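# Sequential Bayesian Learning on Networks with a Self-Interested Coordinator: Optimal Mechanisms and Hall's Marriage Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who learn an unknown state from one another's actions may settle on a wrong choice, although their private signals together would identify the right one. Wei and Anastasopoulos proposed a commercial remedy: a coordinator who collects the signals and sells recommendations. For agents who see all past actions, they exhibited a contract that is profitable and raises welfare.

In this paper, we ask what a profit-maximizing coordinator does when agents observe one another through a network with independent neighborhoods. As in the original model, fees may be negative and recommendations are binding. In the binary symmetric model we find an optimal mechanism on every such network, and we characterize exactly when it leads to learning. We then allow any finite decision problem with a unique, state-dependent best action, and any discrete signal that distinguishes the states without ruling one out. If agents look back only a bounded number of periods, optimal mechanisms lead to learning at every discount factor if and only if the network satisfies an asymptotic form of Hall's marriage condition. The condition does not involve the signals, and it is sufficient without the bound on memory. Finally, for two states we determine the optimal revenue on every network, up to an additive error logarithmic in the coordinator's horizon.

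## I. Introduction

In social learning, a sequence of agents face the same decision under an unknown state of the world. Each has a private signal and sees what some of her predecessors did. Actions are coarse summaries of signals, so much of the community's information may never be used, and an *information cascade* can lock in a wrong action [1], [2]. The classical positive results have two ingredients. Signals should occasionally be very strong [3], and the network should give agents access to recent actions [4].

Wei and Anastasopoulos [5] introduced a third party. A coordinator commits to a contract under which an agent pays a fee, reports her signal, and receives a recommendation. For binary symmetric signals and a fully public history, they reduced his problem to a dynamic program over probability distributions on the integers. They also constructed a suboptimal contract that benefits everyone. This leaves a basic question: if the coordinator chooses the contract himself, does society learn?

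The coordinator can acquire an almost perfect estimate of the state, so the issue is whether he wants to pass it on. Good advice to one agent lowers what he can charge those who observe her, since they can imitate her for free. Bad advice loses him one fee, but it may protect several.

In this paper, we show that the outcome is governed by a counting property of the network. Call the agents who observe only members of a set $S$ the *captive audience* of $S$. If no set is outnumbered by its captive audience, profit maximization yields learning, even from weak signals. This is Hall's condition [6] for assigning every agent a role model of her own among those she observes. If memory is bounded and arbitrarily large sets are outnumbered by a fixed factor, a patient coordinator keeps giving unreliable advice forever.

### A. Specific Contributions

Neighborhoods are independent throughout, which includes all deterministic networks. Unless stated otherwise, fees may have either sign and recommendations are binding.

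- **An exact solution.** In the binary symmetric model of [5], we solve the coordinator's problem on every network (Theorem 1). Each agent is told the majority of an initial segment of the reports, whose length is set by a supermodular maximization. On deterministic networks we also solve the problem with nonnegative fees.
- **An exact learning criterion.** In the same model, at any fixed discount factor, learning fails under every optimal mechanism if and only if the network contains what we call a bottleneck (Theorem 2).
- **A marriage theorem.** In the general environment of Section II, an asymptotic Hall condition implies that every optimal mechanism has a finite expected number of mistakes. With bounded memory, the condition is also necessary for learning at all discount factors (Theorem 3).
- **A general revenue formula.** For two states, we give a mechanism on every network whose revenue is within $O(\log(1+H))$ of the optimum, where $H$ is the discounted number of agents (Theorem 4).

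One consequence is that the benefits found in [5] are fragile. In the binary model with discount factor $0.9$, hiding every seventh action leads the coordinator to hold all visible agents at the accuracy of a single signal. This happens even when fees must be nonnegative.

### B. Related Literature

Our network model is that of Acemoglu, Dahleh, Lobel and Ozdaglar [4]. The fact that an agent can always imitate a neighbor underlies their improvement principle and that of Banerjee and Fudenberg [7]. Here it bounds the coordinator's fees. Rosenberg and Vieille [8] introduced the criterion of finitely many expected mistakes. Brandl, Huang and Jain [9] study whether a benevolent planner, who does not see the signals, can meet it through disclosure and transfers. Bahar, Smorodinsky and Tennenholtz [10] study a benevolent recommender who must induce exploration when agents see their neighbors.

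Admati and Pfleiderer [11] analyzed an information seller whose product leaks through prices. Besides [5], two recent papers are closest to this one. Kuwahara and Sugano [12] consider an informed seller and buyers who have private stakes, have no private signals, and see all past actions. Using an imitation argument, they show that information then sells like a single good and that adding noise does not help. Do, Han and Li [13] consider a static market in which buyers share purchased data with their neighbors. When the prior is sufficiently noisy, the optimal policy is described by a maximum independent set. In our setting the seller must obtain his information from the buyers, it leaks through actions on a general network, and the question is long-run learning.

The proofs use several known tools: level-set decompositions and nested maximizers of supermodular functions [14], [15], which also appear in private persuasion [16]; minimum cuts [17]; Hajek's balanced loads [18]; concavification [19]; and the implementation of two-state experiments by stopping a diffusion [20].

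Section II presents the model, and Section III solves the binary case. Section IV gives the marriage theorem, and Section V the general revenue formula. Section VI contains examples, and Section VII concludes. Proofs are in the Appendix.

## II. Model

### A. Learning on a Network without a Coordinator

The state $W$ takes finitely many values and has a full-support prior $\mu$. Agent $t=1,2,\dots$ chooses an action $A_t$ from a finite set and suffers a loss $c(W,A_t)\in[0,1]$. Each state $w$ has exactly one action $a^*(w)$ with zero loss, and $a^*$ is not constant. Any other action is a *mistake*.

Given $W=w$, the private signals $Y_t$ are i.i.d. with law $Q_w$ on a finite or countable alphabet. The laws $Q_w$ are distinct and have full support. Likelihood ratios may be bounded or unbounded. We call these data the *environment*.

Let $\hat W_k$ be a most likely state given $Y_{1:k}$, and put $\eta_k=\mathbb P(\hat W_k\ne W)$. By the Bhattacharyya bound, $\eta_k$ decays exponentially.

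The *binary model* is the environment of [5]. The state is uniform on $\{\pm1\}$, the actions are $\pm1$, and $c(w,a)=1\{a\neq w\}$. Each signal equals $W$ with probability $\bar p=1-p$ and $-W$ otherwise, where $0<p<1/2$.

Write $[k]=\{1,\dots,k\}$. Agent $t$ has a neighborhood $B_t\subseteq[t-1]$ and observes $O_t=(B_t,(A_s)_{s\in B_t})$. The neighborhoods have commonly known laws. They are independent of one another and of the state and signals. The network has *bounded memory* if there is an $m$ such that $B_t\subseteq\{t-m,\dots,t-1\}$ almost surely for all $t$.

Let $r_t=\mathbb E\,c(W,A_t)$. Society *learns* if $r_t\to0$. The expected number of mistakes is finite if and only if $\sum_t r_t<\infty$.

### B. Learning on a Network with a Coordinator

The coordinator commits to a mechanism, and the timing follows [5]. When agent $t$ arrives, he learns $B_t$ and quotes a fee that depends on $O_t$. She decides whether to join and then sees $Y_t$. If she stays out, she acts on $(O_t,Y_t)$.

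If she joins, she pays the fee, privately reports a signal, and takes the recommended action. The recommendation may depend on all reports, actions and neighborhoods so far, and on private randomization. As in [5], obedience is enforced by a penalty. Each agent minimizes her expected loss plus fee.

**Definition 1.** A mechanism is *feasible* if, at every observation of positive probability, joining is optimal (individual rationality, IR) and reporting the true signal is optimal (truth-telling, TT). It is *optimal* if it maximizes the expected discounted sum of fees among feasible mechanisms.

Each agent acts once, so play after a deviation does not affect her incentives.

The discount factor is $\delta\in(0,1)$. A set $S$ of agents has *weight* $\nu(S)=\sum_{t\in S}\delta^{t-1}$, and $H$ is the weight of all agents. Theorems 1 and 4 also hold, with the same proofs, for a finite horizon $T$. In that case $\delta=1$ is allowed and $[k]$ is truncated at $T$.

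### C. The Coordinator's Problem

Fix a recommendation rule. For a finite set $B$ of agents, let $\rho(B)$ be the least expected loss achievable from $(A_s)_{s\in B}$ and one fresh signal. Then $\rho$ is nonincreasing in $B$. Since imitation is possible,

$$\rho(B)\le r_s\qquad\text{for all }s\in B. \tag{1}$$

**Lemma 1.** For a rule satisfying TT, the largest expected fee of agent $t$ compatible with IR is $\mathbb E\rho(B_t)-r_t$. The coordinator therefore maximizes

$$J=\sum_t\delta^{t-1}\big(\mathbb E\rho(B_t)-r_t\big) \tag{2}$$

over rules satisfying TT. The maximum $J^*$ is attained.

*Proof:* See Appendix A.

Every rule constructed below is paired with these largest fees.

## III. The Optimal Mechanism in the Binary Model

### A. Stale-Majority Mechanisms

For a set $S$ of agents, define

$$g(S)=\sum_t\delta^{t-1}\,\mathbb P(B_t\subseteq S),\qquad F(S)=g(S)-\nu(S).$$

Suppose the coordinator withholds one unit of accuracy from the members of $S$ and gives it to everyone else. This worsens the outside option of agents of weight $g(S)$, and it lowers the value of his service to agents of weight $\nu(S)$. So $F(S)$ is his revenue from that unit.

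Let $G_j$ be the majority of the first $2j-1$ reports, and let $\varepsilon_j$ be its error probability under truthful reporting. Then $p=\varepsilon_1>\varepsilon_2>\cdots\to0$. The improvement from $G_j$ to $G_{j+1}$ comes too late for the first $2j$ agents. This suggests the problem

$$\Phi_j=\max\{F(S):S\supseteq[2j]\}. \tag{3}$$

On a deterministic network, call $S$ *closed* if $t\in S$ implies $B_t\subseteq S$. An *antichain* is a set of agents none of whom observes another, directly or through intermediaries.

**Lemma 2.** Problem (3) has a smallest maximizer $\underline S_j$ and a largest maximizer $\overline S_j$, and both are nondecreasing in $j$. The same holds if (3) is restricted to closed sets.

**Definition 2.** Let $S_1\subseteq S_2\subseteq\cdots$ with $S_j\supseteq[2j]$. The *vintage* of agent $t$ is $v(t)=\min\{j:t\in S_j\}$. The *stale-majority mechanism* of this chain recommends $G_{v(t)}$ to agent $t$.

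Since $2v(t)-1\le t$, the required reports are available. The chain $S_j=[2j]$ always gives the freshest majority. It amounts to using the "no switch if indifference" partial strategy of [5] in every period.

**Theorem 1.** Consider the binary model on any network.

1. The optimal revenue is
$$J^*=\sum_{j\ge1}(\varepsilon_j-\varepsilon_{j+1})\,\Phi_j .$$
It is attained by the stale-majority mechanisms of both $(\underline S_j)$ and $(\overline S_j)$.
2. Under every optimal mechanism, each $r_t$ lies between its values under these two mechanisms. The expected loss plus fee of agent $t$ is $\mathbb E\min\{p,\min_{s\in B_t}r_s\}$.
3. Suppose the network is deterministic and fees must be nonnegative. Then parts 1 and 2 hold with (3) restricted to closed sets. In this case $\Phi_j$ is the largest weight of an antichain disjoint from $[2j]$, and both mechanisms are obeyed without any penalty.

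*Proof:* See Appendix B.

For a deterministic network and a finite horizon, (3) is a maximum-weight closure problem, which one minimum cut solves [17]. An optimal recommendation rule is therefore computable in polynomial time.

### B. Bottlenecks

**Definition 3.** An infinite set $S$ is a *bottleneck* if there is a $k$ such that

$$g(S)-g(S\setminus D)>\nu(D)\qquad\text{for every nonempty }D\subseteq S\setminus[k].$$

It is a *weak bottleneck* if this holds with $\ge$ in place of $>$.

The left side is the expected weight of the agents who observe someone in $D$ and no one outside $S$. Thus informing any late part of a bottleneck costs the coordinator more than it earns him.

**Theorem 2.** Consider the binary model on any network, and fix $\delta$.

1. No optimal mechanism leads to learning if and only if there is a bottleneck. In that case, the error probabilities of its members are bounded away from zero.
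2. Every optimal mechanism leads to learning if and only if there is no weak bottleneck.

*Proof:* See Appendix C.

Neither condition depends on $p$. The next section shows that the irrelevance of the signals is much more general.

## IV. Learning in General Environments

For a finite set $S$, the expected size of its captive audience is

$$h(S)=\sum_t\mathbb P(\emptyset\ne B_t\subseteq S).$$

On a finite deterministic network, Hall's theorem [6] says that $h(S)\le|S|$ for all $S$ exactly when the agents who have neighbors can be assigned distinct neighbors. Define the *Hall ratio*

$$R=\limsup_{n\to\infty}\ \sup_{|S|=n}\frac{h(S)}{n}\in[0,\infty].$$

We call $R\le1$ the *asymptotic Hall condition*. It involves neither the environment nor the discount factor.

**Theorem 3.** Fix any environment of Section II-A.

1. On any network with $\delta R<1$, every optimal mechanism has a finite expected number of mistakes. If memory is also bounded, $r_t$ decays exponentially.
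2. If memory is bounded and $R>1$, there is a $\delta_0<1$, depending only on the network, such that no optimal mechanism leads to learning when $\delta>\delta_0$.
3. If $\delta<1/2$, every optimal mechanism on every network satisfies $r_t\le\eta_{t-1}/(1-2\delta)$. For each $\delta>1/2$, there is a tree with bounded memory on which no optimal mechanism leads to learning.

*Proof:* See Appendix D.

**Corollary 1 (Marriage theorem).** In any such environment, the following are equivalent for a network with bounded memory:

- The asymptotic Hall condition holds.
- For every $\delta$, some optimal mechanism leads to learning.
- For every $\delta$, every optimal mechanism leads to exponentially fast learning.

For example, let agents arrive in generations of size $n$. Suppose the agent in position $i$ observes a fixed nonempty set $\Gamma(i)$ of positions in the previous generation. Since $h$ is additive across generations,

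$$R=\max_{\emptyset\ne X\subseteq[n]}\frac{|\{i:\Gamma(i)\subseteq X\}|}{|X|}.$$

So society learns at every discount factor if and only if the bipartite graph $\Gamma$ has a perfect matching.

The criterion differs sharply from the one without a coordinator. Take two equally likely states and the loss $1\{a\ne w\}$. By [4, Theorem 2], every equilibrium then leads to learning if likelihood ratios are unbounded in both directions and $\mathbb P(B_t\subseteq[k])\to0$ for each $k$. All the generational networks above have the second property. With such signals and no perfect matching, a patient coordinator therefore prevents learning that would have occurred without him.

## V. Near-Optimal Mechanisms for Two States

We now allow any environment with two states, labeled $0$ and $1$. A belief, including the prior $\mu$, is identified with the probability of state $1$. We separate the coordinator's problem into a network part and a statistical part.

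For the network part, an *allocation* assigns to each $t$ and each nonempty $B\subseteq[t-1]$ a probability vector $\alpha_{t,B}$ on $B$. It describes whom agent $t$ takes as a role model. The *load* of agent $s$ is her discounted number of followers,

$$\iota_s=\sum_{t>s}\delta^{t-s}\sum_{B\ni s}\mathbb P(B_t=B)\,\alpha_{t,B}(s).$$

Following [18], call an allocation *balanced* if $\alpha_{t,B}$ is supported on the least loaded members of $B$ whenever $\mathbb P(B_t=B)>0$.

For the statistical part, let $\ell(\pi)$ be the least expected loss at belief $\pi$. Let $\phi(\pi)$ be the least expected loss when one fresh signal is also available. Put

$$\Psi(\lambda)=\max\big\{\mathbb E[\lambda\phi(\Pi)-\ell(\Pi)]:\ \Pi\in[0,1],\ \mathbb E\Pi=\mu\big\},$$

where the maximum is over random beliefs $\Pi$.

**Theorem 4.** Fix a two-state environment. Every network has a balanced allocation. With its loads, let

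$$\bar J=g(\emptyset)\phi(\mu)+\sum_t\delta^{t-1}\Psi(\iota_t).$$

1. We have $\bar J-C\log(1+H)\le J^*\le\bar J$. A coordinator who knew the state would have optimal revenue exactly $\bar J$.
2. For each $\zeta\in(0,1)$, every optimal mechanism has the following property outside a set of agents of weight at most $C_\zeta\log(1+H)$:
$$\iota_t\le1-\zeta\ \Rightarrow\ r_t\le\zeta,\qquad\quad \iota_t\ge1+\zeta\ \Rightarrow\ r_t\ge\beta_\zeta .$$

The positive constants $C,C_\zeta,\beta_\zeta$ do not depend on the network or on $\delta$.

*Proof:* See Appendix E.

In the mechanism that proves the lower bound, the coordinator first forms an estimate of the state. He then simulates one stream of noisy evidence about that estimate. Each agent is advised from an initial part of the stream, and agents with higher loads get shorter parts.

## VI. Examples

**Hidden actions.** In the binary model with all actions public, $F(S)\le\delta^{u-1}$, where $u$ is the first agent outside $S$, with equality only for $S=[u-1]$. The set of all agents has $F=0$. So $[2j]$ is the only maximizer in (3), and every agent gets the best available advice. A small change reverses this conclusion.

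**Proposition 1.** In the binary model, fix $n\ge2$. Suppose agents $n,2n,\dots$ are observed by no one, and all other agents are observed by all their successors. The following hold whether or not fees must be nonnegative.

1. If $\delta^{n-1}(1+\delta)<1$, every optimal mechanism leads to learning.
2. If $\delta^{n-1}(1+\delta)>1$, then under every optimal mechanism each visible agent errs with probability $p$. Every agent's expected loss plus fee is $p$, as if she observed no one.

*Proof:* See Appendix F.

As $\delta\to1$, the critical fraction of hidden actions is asymptotic to $(1-\delta)/\ln2$. The table gives long-run averages for $\delta=0.9$ and $p=0.37$, values used in [5]. In the first row, indifferent agents follow their own signals, so the limiting error is $p^2/(p^2+\bar p^2)$.

| Setting | Error probability | Error probability plus fee |
|---|---|---|
| No coordinator, either network | 0.256 | 0.256 |
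| Coordinator, all actions public | 0 | 0 |
| Coordinator, every seventh action hidden | 0.317 | 0.370 |

**Advance knowledge of the network.** Suppose each agent $t\ge3$ observes either $t-1$ or $t-2$, according to a fair coin. If the coin is tossed when she arrives, then $R=1$, and society learns in every environment and at every $\delta$. If all coins are tossed publicly in advance, then almost surely infinitely many agents are observed by both of the next two agents. Hence $R=2$, and a patient coordinator prevents learning.

**Uniform sampling.** In the binary model with horizon $T$ and $\delta=1$, let each agent after the first observe one uniformly random predecessor. Then

$$F(S)=1+\sum_{s\in S}\Big(\sum_{i=s}^{T-1}\frac1i-1\Big).$$

By Theorem 1, it is optimal to tell approximately the first $T/e$ agents to follow the first report, and to give all later agents the freshest majority.

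## VII. Conclusion

Whether a profit-maximizing coordinator cures herding depends on who observes whom. In the binary model, we found an optimal mechanism and an exact learning criterion on every network with independent neighborhoods. In general environments with bounded memory, learning at every discount factor is equivalent to the asymptotic Hall condition.

Two questions remain open. For general signals, we have not found an exact criterion at a fixed discount factor. The proof of necessity in Theorem 3 also uses subsidies and binding recommendations, and we have solved the problem with nonnegative fees only in the binary model on deterministic networks.

## Appendix

### A. Proof of Lemma 1

The set $B_t$ is independent of $(W,A_{1:t-1},Y_t)$, and $Y_t$ is independent of $A_{1:t-1}$ given $W$. So staying out has expected loss $\mathbb E\rho(B_t)$. At each observation, IR bounds the fee by the conditional expected reduction in loss from joining. Charging this amount does not affect TT. Taking expectations gives (2).

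A rule is a countable family of probability vectors on the action set, one for each history of reports, actions and neighborhoods. Rules therefore form a compact metrizable space. By dominated convergence, each $r_t$ and each $\rho(B)$ is continuous on it, and hence so is $J$.

After multiplication by the probability of the agent's observation and signal, each TT constraint is a weak inequality between continuous functions. The rules satisfying TT thus form a compact set, which contains the constant rules. ∎

### B. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Give the family of all sets of agents the compact product topology. The function $F$ is a uniformly convergent sum of continuous functions, so its maximizers in (3) form a nonempty compact family. Each map $S\mapsto1\{B\subseteq S\}$ is supermodular and $\nu$ is additive, so

$$F(S\cap S')+F(S\cup S')\ge F(S)+F(S'). \tag{4}$$

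Let $S$ and $S'$ be maximizers for indices $j\le j'$. Then $S\cap S'$ is admissible for $j$, and $S\cup S'$ is admissible for $j'$. By (4), both are maximizers.

Taking $j=j'$ and passing to limits shows that the intersection and the union of all maximizers are maximizers. Taking $j<j'$ gives monotonicity. Closed sets include $[2j]$ and are preserved by unions, intersections and limits, so the same argument applies to them. ∎

The proof of Theorem 1 uses the following fact.

**Fact.** The majority $G_j$ is a most likely state given $Y_{1:2j-1}$, and it remains one given any single further signal.

Indeed, the posterior log-odds are a positive multiple of the sum of the signals. The first $2j-1$ signals have a sum of absolute value at least one, so one more signal cannot reverse its sign.

*Upper bound.* Take any feasible mechanism and let $L_x=\{t:r_t>x\}$. By (1) and $\rho(\emptyset)=p$,

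$$\rho(B)\le\min\{p,\min_{s\in B}r_s\}=\int_0^p1\{B\subseteq L_x\}\,dx.$$

Also $r_t=\int_0^p1\{t\in L_x\}\,dx+(r_t-p)^+$. By Lemma 1, the revenue is at most

$$\int_0^pF(L_x)\,dx-\sum_t\delta^{t-1}(r_t-p)^+. \tag{5}$$

For $t\le2j$, the action $A_t$ is a function of $Y_{1:2j}$ and of randomness independent of the state and signals. The Fact gives $r_t\ge\varepsilon_j$. For $x\in(\varepsilon_{j+1},\varepsilon_j)$, it follows that $L_x\supseteq[2j]$ and $F(L_x)\le\Phi_j$. So (5) is at most $\sum_j(\varepsilon_j-\varepsilon_{j+1})\Phi_j$.

*Attainment.* Use the stale-majority mechanism of either chain, and denote the chain by $(S_j)$. If $2v(t)-1<t$, the report of agent $t$ does not affect her recommendation. If $2v(t)-1=t$, a truthful report gives her a most likely state given $Y_{1:t}$, and these signals determine all the actions she sees. So TT holds.

We have $r_t=\varepsilon_{v(t)}\le p$. Hence $L_x=S_j$ for $x\in(\varepsilon_{j+1},\varepsilon_j)$.

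For nonempty $B$, let $i=\max_{s\in B}v(s)$. The actions in $B$ are functions of $Y_{1:2i-1}$, and one of them is $G_i$. By the Fact, $\rho(B)=\varepsilon_i=\min_{s\in B}r_s$. Every inequality in the upper bound is therefore an equality. This proves part 1.

*All optimal mechanisms.* An optimal mechanism must also attain equality at each step. This gives the stated loss plus fee, and $r_t\le p$. It also makes $L_x$ a maximizer of (3) for almost every $x\in(\varepsilon_{j+1},\varepsilon_j)$, so that $\underline S_j\subseteq L_x\subseteq\overline S_j$.

Thus $t\in\underline S_j$ implies $r_t\ge\varepsilon_j$, and $t\notin\overline S_j$ implies $r_t\le\varepsilon_{j+1}$. This proves part 2.

*Nonnegative fees.* If fees are nonnegative, Lemma 1 and (1) give $r_t\le\rho(B_t)\le r_s$ for $s\in B_t$. Every $L_x$ is then closed, so the upper bound holds with the restricted $\Phi_j$.

Conversely, a chain of closed sets has $v(s)\le v(t)$ for $s\in B_t$. Whatever agent $t$ reports, everything she can see is determined by her report and $(Y_{1:2v(t)-1},Y_t)$. Her recommendation under truthful reporting is a most likely state given these signals. She therefore cannot lower her expected loss by lying, disobeying or staying out, and her fee is nonnegative at every observation. The equality arguments above are unchanged.

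Finally, if $S$ is closed, then $F(S)$ is the weight of $\{t\notin S:B_t\subseteq S\}$. This set is an antichain, because everyone its members observe, directly or indirectly, lies in $S$.

Given an antichain $I$ disjoint from $[2j]$, let $S$ consist of $[2j]$ and everyone observed directly or indirectly by members of $I$. This set is closed and disjoint from $I$, and $F(S)\ge\nu(I)$. ∎

### C. Proof of Theorem 2

A stale-majority mechanism leads to learning if and only if $v(t)\to\infty$, that is, if and only if every $S_j$ is finite. By Theorem 1, some optimal mechanism leads to learning exactly when all $\underline S_j$ are finite. Likewise, all optimal mechanisms do so exactly when all $\overline S_j$ are finite.

If $\underline S_j$ is infinite, removing any nonempty $D\subseteq\underline S_j\setminus[2j]$ strictly lowers $F$, by minimality. So $\underline S_j$ is a bottleneck. In the same way, an infinite $\overline S_j$ is a weak bottleneck.

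Conversely, let $S$ be a bottleneck with parameter $k$, and take $2j\ge k$. Suppose $D=S\setminus\underline S_j$ is nonempty. Then $D\subseteq S\setminus[k]$, and (4) gives

$$F(\underline S_j\cup S)-F(\underline S_j)\ge F(S)-F(S\setminus D)>0,$$

which is impossible. Hence $S\subseteq\underline S_j$, and every optimal mechanism has $r_t\ge\varepsilon_j$ on $S$.

For a weak bottleneck, the same calculation shows that $\overline S_j\cup S$ is a maximizer. Hence $S\subseteq\overline S_j$. ∎

### D. Proof of Theorem 3

For $k\ge0$, define

$$J_k=\sum_{t>k}\delta^{t-k-1}\Big(\mathbb E\big[\rho(B_t)1\{B_t\not\subseteq[k]\}\big]-r_t\Big).$$

The difference $J-\delta^kJ_k$ depends only on the recommendations to the first $k$ agents.

Take an optimal mechanism and keep those recommendations. Replace all later ones by functions of the first $k$ reports and fresh randomness. The new rule satisfies TT, because later agents' reports are ignored. So the optimal mechanism has a value of $J_k$ at least as large as that of any such *replacement*.

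In particular, recommending $a^*(\hat W_k)$ to everyone after $k$ shows that every optimal mechanism satisfies

$$J_k\ge-\frac{\eta_k}{1-\delta}\qquad\text{for all }k\ge0. \tag{6}$$

**Part 1: finitely many mistakes.** Let $b_t=\mathbb E[\min_{s\in B_t}r_s]$, where the minimum is taken to be $0$ if $B_t=\emptyset$. Since $B_{k+1}\subseteq[k]$, (1) and (6) give

$$\sum_{t\ge k+1}\delta^{t-k-1}r_t\le\frac{\eta_k}{1-\delta}+\sum_{t\ge k+2}\delta^{t-k-1}b_t. \tag{7}$$

Sum (7) over $k=0,\dots,n-1$ and multiply by $1-\delta$. For $t\le n$, the coefficient of $r_t$ becomes $1-\delta^t$, and that of $b_t$ is at most $\delta$. For $t>n$, the coefficient of $b_t$ is at most $\delta^{t-n}$. As $r_t,b_t\in[0,1]$, we obtain

$$\sum_{t\le n}r_t\le\sum_{k\ge0}\eta_k+2H+\delta\sum_{t\le n}b_t. \tag{8}$$

Choose $\lambda>R$ with $\delta\lambda<1$. Since $h$ is monotone, there is a constant $K$ with $h(S)\le\lambda|S|+K$ for all finite $S$. With $L_x=\{t:r_t>x\}$,

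$$\sum_{t\le n}b_t\le\int_0^1h(L_x\cap[n])\,dx\le\lambda\sum_{t\le n}r_t+K. \tag{9}$$

Combining (8) and (9) and letting $n\to\infty$ gives

$$\sum_t r_t\le\frac{\sum_k\eta_k+2H+K}{1-\delta\lambda}<\infty .$$

**Part 1: exponential decay.** Let the memory be $m$. There is a $k_0$ such that $h(S)\le\lambda|S|$ for every finite $S$ disjoint from $[k_0]$. Otherwise there would be infinitely many disjoint sets violating this inequality. Since $h$ is superadditive on disjoint sets, their unions would give $R\ge\lambda$.

Put $U_k=\sum_{t>k}r_t$. For $k\ge k_0+m$, the argument for (9) gives $\sum_{t>k}b_t\le\lambda U_{k-m}$. Sum (7) over all indices from $k$ onward and multiply by $1-\delta$. For every $N\ge1$, this yields

$$(1-\delta^N)\,U_{k+N}\le\sum_{t>k}(1-\delta^{t-k})r_t\le\sum_{i\ge k}\eta_i+\delta\lambda\,U_{k-m}.$$

Choose $N$ with $1-\delta^N>\delta\lambda$. Then $U$ contracts by a fixed factor every $N+m$ steps, up to an exponentially small term. So $U_k$, and hence $r_k$, decays exponentially.

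The converse needs two lemmas. The first provides noisy advice on which a private signal can hardly improve.

**Lemma 3.** For $\kappa\in(0,1)$, let $\tilde W$ equal $W$ with probability $1-\kappa$, and otherwise be an independent draw from $\mu$. Put $\xi=\mathbb E\,c(W,a^*(\tilde W))$. Then $\xi>0$. For each $\theta<1$, there is a $\kappa$ such that every decision based on $\tilde W$ and one fresh signal has expected loss at least $\theta\xi$.

*Proof.* We have $\xi=\kappa\bar c$, where $\bar c=\sum_{w,w'}\mu(w)\mu(w')c(w,a^*(w'))>0$. The least expected loss, divided by $\kappa$, equals

$$\sum_{w',y}\mu(w')\min_a\Big[\frac{1-\kappa}{\kappa}Q_{w'}(y)c(w',a)+\sum_w\mu(w)Q_w(y)c(w,a)\Big].$$

As $\kappa\downarrow0$, the bracket increases to infinity for $a\ne a^*(w')$, and it stays constant for $a=a^*(w')$. By monotone convergence, the sum tends to $\bar c$. ∎

**Lemma 4.** Suppose there are $\lambda>1$ and finite nonempty sets $D$, with $\min D$ arbitrarily large, such that $g(D)-g(\emptyset)\ge\lambda\nu(D)$. Then no optimal mechanism leads to learning.

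*Proof.* Apply Lemma 3 with $\theta\in(1/\lambda,1)$. Take one of the sets $D$ and put $k=\min D-1$.

Suppose first that the coordinator knew $W$. Let him draw $\tilde W$ once, recommend $a^*(\tilde W)$ to all of $D$, and recommend $a^*(W)$ to all other agents after $k$. Members of $D$ then have expected loss $\xi$, and the others have loss zero. Moreover, $\rho(B)\ge\theta\xi$ for every nonempty $B\subseteq D$.

Now use $\hat W_k$ in place of $W$, with the same auxiliary randomness. This is a valid replacement. It changes the recommendations with probability at most $\eta_k$, so it changes each $r_t$ and $\rho(B)$ by at most $\eta_k$. Since $\nu(D)\ge\delta^k$, every optimal mechanism satisfies

$$J_k\ge\delta^{-k}\xi\big[\theta\,(g(D)-g(\emptyset))-\nu(D)\big]-\frac{2\eta_k}{1-\delta}\ge\xi(\theta\lambda-1)-\frac{2\eta_k}{1-\delta}.$$

On the other hand, (1) gives $J_k\le\sup_{s>k}r_s/(1-\delta)$. Letting $\min D\to\infty$, we find

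$$\limsup_t r_t\ge(1-\delta)\,\xi\,(\theta\lambda-1)>0. \qquad ∎$$

**Part 2.** Let the memory be $m$. Choose $\lambda_1\in(1,R)$, and then an integer $N$ with $\lambda_2=\lambda_1(1-m/N)>1$.

Fix $k$. Deleting $[k]$ from a set lowers $h$ by at most $k+m$. By the definition of $R$, there is therefore a finite nonempty $S$, disjoint from $[k]$, with $h(S)\ge\lambda_1|S|$.

Partition the integers into intervals $I$ of length $N$, with a uniformly random offset. Any given neighborhood is split with probability at most $m/N$. For some offset, therefore,

$$\sum_I h(S\cap I)\ge(1-m/N)\,h(S)\ge\lambda_2|S|.$$

So some nonempty $D=S\cap I$ has $h(D)\ge\lambda_2|D|$. Every agent counted in $h(D)$ arrives before time $\min D+N+m$. Hence

$$g(D)-g(\emptyset)\ge\delta^{N+m}\lambda_2\,\nu(D).$$

As $k$ was arbitrary, Lemma 4 applies whenever $\delta>\delta_0=\lambda_2^{-1/(N+m)}$.

**Part 3.** By (1), $\rho(B_t)1\{B_t\not\subseteq[k]\}\le\sum_{k<s<t}r_s$. Therefore

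$$J_k\le\Big(\frac{\delta}{1-\delta}-1\Big)\sum_{s>k}\delta^{s-k-1}r_s .$$

For $\delta<1/2$, this and (6) give $r_{k+1}\le\eta_k/(1-2\delta)$.

For $\delta>1/2$, choose $n$ with $\delta+\dots+\delta^n>1$. For each $i\ge0$, let the $n$ agents after agent $in+1$ observe her alone. This network is a tree with memory $n$, and Lemma 4 applies to the sets $D=\{in+1\}$. ∎

### E. Proof of Theorem 4

*Balanced allocations.* Allocations form a compact product of simplices, on which $\sum_s\delta^{s-1}\iota_s^2$ is continuous. Take a minimizer. Moving mass of $\alpha_{t,B}$ from $s$ to $s'$ changes the objective at rate $2\delta^{t-1}\mathbb P(B_t=B)(\iota_{s'}-\iota_s)$. So the minimizer is balanced.

*Upper bound.* Take any rule, even one that uses $W$, and let $\Pi_s=\mathbb P(W=1\mid A_s)$. Then $\rho(\{s\})=\mathbb E\phi(\Pi_s)$ and $r_s\ge\mathbb E\ell(\Pi_s)$. Hence

$$\gamma_s:=\Psi(\iota_s)-\iota_s\,\rho(\{s\})+r_s\ge0.$$

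For nonempty $B$, monotonicity gives $\rho(B)\le\sum_{s\in B}\alpha_{t,B}(s)\rho(\{s\})$. Substituting into (2),

$$J\le\bar J-\sum_s\delta^{s-1}\gamma_s. \tag{10}$$

*An informed coordinator.* The functions $\ell$ and $\phi$ are continuous and concave. Let $f_\lambda=\lambda\phi-\ell$, and let $\hat f_\lambda$ be its least concave majorant. Then $\Psi(\lambda)=\hat f_\lambda(\mu)$. The contact set $K_\lambda=\{\hat f_\lambda=f_\lambda\}$ is compact and contains $0$ and $1$. The majorant is affine on the closure of each complementary interval.

If $\lambda'\ge\lambda$, then $\hat f_\lambda+(\lambda'-\lambda)\phi$ is a concave majorant of $f_{\lambda'}$ that touches it on $K_\lambda$. Thus $K_\lambda\subseteq K_{\lambda'}$.

The coordinator simulates $X_u=uW+Z_u$ for $u\ge0$, where $Z$ is an independent Brownian motion. The posterior $P_u$ given this path up to time $u$ is a continuous martingale. It starts at $\mu$ and converges to $P_\infty=W$.

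Let $\tau(\lambda)\in[0,\infty]$ be the first time $P$ meets $K_\lambda$. These times are nonincreasing in $\lambda$. By optional stopping, $P_{\tau(\lambda)}$ is the posterior given the stopped path, and $\mathbb Ef_\lambda(P_{\tau(\lambda)})=\Psi(\lambda)$.

Recommend to agent $t$ an optimal action at belief $P_{\tau(\iota_t)}$. Then $r_t=\mathbb E\ell(P_{\tau(\iota_t)})$.

Consider a nonempty $B$ with $\mathbb P(B_t=B)>0$, and let $\lambda=\min_{s\in B}\iota_s$. All actions in $B$ are determined by the path up to $\tau(\lambda)$. Using balance for the equality,

$$\rho(B)\ge\mathbb E\phi(P_{\tau(\lambda)})=\sum_{s\in B}\alpha_{t,B}(s)\,\mathbb E\phi(P_{\tau(\iota_s)}).$$

Substitution into (2) gives $J\ge\bar J$. Reports are ignored, so TT holds.

*An uninformed coordinator.* Modify this rule in two steps. First, recommend a fixed action to the first $k$ agents. This cannot lower any $\rho(B)$, and it costs at most $k$.

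Second, simulate $X$ with $\hat W_k$ in place of $W$. This changes each $r_t$ and each $\rho(B)$ by at most $\eta_k$. No agent's recommendation depends on her own report, so TT holds. Thus

$$J^*\ge\bar J-k-2\eta_kH .$$

Since $\eta_k$ decays exponentially, a choice of $k$ of order $\log(1+H)$ proves part 1.

*Individual losses.* By (10) and part 1, every optimal mechanism has $\sum_t\delta^{t-1}\gamma_t\le C\log(1+H)$. Full revelation shows that $\Psi\ge0$, and (1) gives $\rho(\{t\})\le r_t$. So if $\iota_t\le1-\zeta$ and $r_t>\zeta$, then $\gamma_t\ge\zeta^2$.

Next, apply Lemma 3 with $\theta\in(1/(1+\zeta),1)$, and put $\beta_\zeta=\frac\xi2\big(\theta-\frac1{1+\zeta}\big)$. Use the posterior given $\tilde W$ in the definition of $\Psi$. For $\iota_t\ge1+\zeta$, this gives

$$\Psi(\iota_t)\ge\iota_t\theta\xi-\xi\ge2\beta_\zeta\,\iota_t.$$

If also $r_t<\beta_\zeta$, then $\gamma_t\ge\iota_t(2\beta_\zeta-r_t)\ge\beta_\zeta$.

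The exceptional agents therefore have weight at most $C\log(1+H)/\min\{\zeta^2,\beta_\zeta\}$. ∎

### F. Proof of Proposition 1

Let $V$ be the set of visible agents, fix $j$, and put $S^*=V\cup[2j]$. If an admissible set $S$ contains $V$, then $g(S)=H$. So $S^*$ is the unique best set of this kind.

Otherwise, let $u>2j$ be the first visible agent outside $S$. Then $g(S)=\nu([u])$, and the unique best set with this value of $u$ is the finite set $S^u=S^*\cap[u-1]$. All the sets $S^*$ and $S^u$ are closed, so restricting (3) to closed sets changes nothing. Moreover,

$$F(S^*)-F(S^u)=\sum_{t>u,\ t\notin V}\delta^{t-1}-\delta^{u-1}\ \ge\ \delta^{u-1}\Big(\frac{\delta^{n-1}}{1-\delta^n}-1\Big),$$

with equality when $u\equiv1\pmod n$.

If $\delta^{n-1}(1+\delta)<1$, then $S^*$ is not a maximizer. Every maximizer is then finite, and Theorem 1 gives learning.

If $\delta^{n-1}(1+\delta)>1$, then $S^*$ is the unique maximizer for every $j$. All visible agents have vintage $1$. Since every neighborhood lies in $V$, the claims follow from part 2 of Theorem 1. ∎

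## References

[1] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, vol. 100, 1992.

[2] A. V. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, vol. 107, 1992.

[3] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, 2000.

[4] D. Acemoglu, M. A. Dahleh, I. Lobel, and A. Ozdaglar, "Bayesian learning in social networks," *Review of Economic Studies*, vol. 78, 2011.

[5] X. Wei and A. Anastasopoulos, "Sequential Bayesian learning with a self-interested coordinator," arXiv:2305.06793, 2023.

[6] P. Hall, "On representatives of subsets," *Journal of the London Mathematical Society*, vol. 10, 1935.

[7] A. Banerjee and D. Fudenberg, "Word-of-mouth learning," *Games and Economic Behavior*, vol. 46, 2004.

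[8] D. Rosenberg and N. Vieille, "On the efficiency of social learning," *Econometrica*, vol. 87, 2019.

[9] F. Brandl, W. Huang, and A. Jain, "On the inefficiency of social learning," arXiv:2602.08812, 2026.

[10] G. Bahar, R. Smorodinsky, and M. Tennenholtz, "Economic recommendation systems," arXiv:1507.07191, 2015.

[11] A. R. Admati and P. Pfleiderer, "A monopolistic market for information," *Journal of Economic Theory*, vol. 39, 1986.

[12] K. Kuwahara and T. Sugano, "Selling information with social learning," arXiv:2612.12506, 2026.

[13] J. Do, L. Han, and X. Li, "Information sale on network," arXiv:2404.05546, 2024.

[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[15] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[16] I. Arieli and Y. Babichenko, "Private Bayesian persuasion," *Journal of Economic Theory*, vol. 182, 2019.

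[17] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Science*, vol. 22, 1976.

[18] B. Hajek, "Performance of global load balancing by local adjustment," *IEEE Transactions on Information Theory*, vol. 36, 1990.

[19] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[20] S. Morris and P. Strack, "The Wald problem and the relation of sequential sampling and ex-ante information costs," working paper, 2019.
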